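\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bV}{\mathbf V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Trajectorial propagation of chaos for Markov-modulated SDEs of mean-field type with subordinated Brownian noise: a transition at index $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ scalar particles with smooth bounded pairwise interaction, a uniformly positive noise coefficient and independent Markov modulation. The noises are pure-jump subordinated Brownian motions with all moments finite and stable-like small jumps of index $\beta\in(0,2)$. Synchronous coupling puts $k$ trajectories within $O((k/n)^{1/2})$ of their mean-field limit, in the quadratic Vaserstein metric of the uniform norm. We prove that the best coupling achieves $O(k/n)$ when $\beta>2/3$. If the drift depends on the population, this threshold is sharp. For $\beta<2/3$ the exact order is then $(k/n)^{(2+\beta)/(4-2\beta)}$, and for $\beta=2/3$ it exceeds $k/n$ by a factor between $\sqrt{\log(en/k)}$ and $\log(en/k)$. We also give an example, with atoms in the L\'evy measure, in which no coupling improves the synchronous rate for one particle.

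\vspace{2mm}
\noindent\emph{Keywords:} mean-field type SDEs, Markov-modulated, L\'evy noise, propagation of chaos, Vaserstein metric, lower bounds
\end{abstract}

\section{Introduction}

The usual way to compare a particle system with its mean-field limit is to drive both by the same noises (Sznitman 1991). Jourdain, M\'el\'eard and Woyczynski (2008) did this for square integrable L\'evy noises. Tai (2014, Proposition 2.2) added modulation by finite Markov chains. For Lipschitz pairwise interaction he obtained a mean square error $C/n$ for each trajectory, the estimate behind the rate in his discussion of approximate Nash equilibria. The Vaserstein distance $D_{k,n}$ between the law of $k$ trajectories and its limit is therefore $O((k/n)^{1/2})$.

This paper asks how far that estimate can be improved when every coupling is allowed. We take smooth bounded kernels, a uniformly positive noise coefficient, and a pure-jump subordinated Brownian motion of index $\beta$ with finite moments. If the drift depends on the population, we find that
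\[
D_{k,n}=O(k/n)\quad\text{if and only if}\quad \beta>2/3 .
\]
Below the threshold the exact exponent is $(2+\beta)/(4-2\beta)$, so every exponent between $1/2$ and $1$ occurs. Two examples show that some regularity of the L\'evy measure is needed. One of them shows that Tai's estimate is optimal in the generality in which he states it.

For additive Brownian noise, Lacker (2023) proved the rate $k/n$ on path space, and Arnese and Lacker (2026) treat interactions that are not pairwise. These entropy arguments use Girsanov's theorem, which cannot absorb a change of drift when the noise has no Gaussian part. Grass, Guillin and Poquet (2024) allow interaction in the diffusion coefficient, for marginals at a fixed time. For L\'evy-driven equations, Cavallazzi (2022) gives weak estimates at a fixed time for stable noise of index above one. The trajectorial estimates that we know for such equations, including Cavallazzi (2023) and El Jeddaoui (2026), use synchronous coupling and do not go beyond $n^{-1/2}$.

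Several ideas in the proofs come from elsewhere. Alfonsi, Jourdain and Kohatsu-Higa (2014) showed that recoupling whole paths can beat the strong rate of the Euler scheme. Integration by parts in jump sizes goes back to Bismut (1983), and we condition on the subordinator as in Zhang (2013). Integration by parts up to a small remainder appears in Hairer and Mattingly (2006). The passage from a negative Sobolev bound to a transport bound is due to Peyre (2018). The lower bound is guided by the rate at which a drift can be estimated under stable noise (Cl\'ement and Gloter 2015).

Section~\ref{s2} sets up the model and expands the particles around their limit. Section~\ref{s3} proves the upper bound, and Section~\ref{s4} states the lower bounds. Section~\ref{s5} lists what remains open. Two appendices contain the remaining proofs.

\section{Problem formulation}\label{s2}

The time horizon is $1$, and $1\le k\le n$. Our notation is as follows.

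\medskip
\begin{tabular}{ll}
$\langle m,f\rangle$ &: the integral of $f$ against $m$;\\
$Y^*$ &: $\sup_{t\le1}|Y_t|$, for a c\`adl\`ag path $Y$;\\
$|\mathbf y|$ &: $(\sum_{i\le k}(y^{i*})^2)^{1/2}$, for a $k$-tuple of paths;\\
$\|\cdot\|_p$ &: the norm of $L^p(\p)$;\\
$\ep,\ q$ &: $n^{-1/2}$ and $(k/n)^{1/2}$;\\
$c,\ C$ &: positive constants, independent of $n$, $k$ and of dyadic levels.
\end{tabular}

\medskip\noindent
An estimate containing an unspecified $p$ holds for every $p\in[2,\infty)$, with a constant depending on $p$.

\subsection{The Markov-modulated jump model}

The \emph{input} of particle $i$ has three independent components: a square integrable initial state $x_0^i$, a homogeneous Markov chain $\alpha^i$ on a finite set $\mathbb S$ started at $i_0$, and a real L\'evy process $z^i$ with L\'evy measure $\nu$. The inputs are i.i.d. We fix $r:\mathbb S\to(0,\infty)$ and kernels $\eta_0,\eta_1:\R^2\to\R$. Throughout we assume:
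\begin{description}
\item[(A.1)] $\eta_0,\eta_1$ and all their derivatives are bounded, and $\inf\eta_1>0$.
\item[(A.2)] $z^i$ is symmetric, has no Gaussian part, and $\int|u|^p\nu(du)<\infty$ for all $p\ge2$.
\end{description}

\subsection{Interacting particles and mean-field type SDEs}

Given a flow of probability measures $(m_t)$, consider
\begin{equation}\label{sde}
dy_t=r(\alpha^i_{t-})\big\{\langle m_{t-},\eta_0(y_{t-},\cdot)\rangle\,dt+\langle m_{t-},\eta_1(y_{t-},\cdot)\rangle\,dz^i_t\big\},\qquad y_0=x_0^i .
\end{equation}
The particle $x^{i,n}$ solves \eqref{sde} with $m_t=\mu^n_t$, the empirical measure of $x^{1,n}_t,\dots,x^{n,n}_t$. The limit process $x^i$ solves it with $m_t=\mu_t$, the law of $x^i_t$. Both equations are well posed by the usual Lipschitz theory. For $\eta_0=\eta_1$ they are the equations of Tai (2014, Section 2.3) driven by $t+z^i_t$, with one chain for each particle as in his proof. Write $\bx^n=(x^{i,n})_{i\le k}$ and $\bx=(x^i)_{i\le k}$.

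\begin{defn}
$D_{k,n}$ is the infimum of $\|\,|\mathbf y-\mathbf y'|\,\|_2$ over all pairs such that $\mathbf y$ has the law of $\bx^n$ and $\mathbf y'$ has the law of $\bx$.
\end{defn}

For $k=1$ this is the Vaserstein metric $D_T$ of Tai (2014, Appendix 1). Note that $D_{k,n}$ is nondecreasing in $k$.

\subsection{Expansion around the mean-field limit}

Put $\xi_t(f)=\langle\mu^n_t-\mu_t,f\rangle$.

\begin{pro}\label{p1}
Uniformly for $f$ in bounded subsets of $C^3_b(\R)$,
\[
\|(x^{i,n}-x^i)^*\|_p+\|\xi(f)^*\|_p\le C\ep,\qquad \|\xi_t(f)-\xi_s(f)\|_2\le C\ep|t-s|^{1/2}.
\]
If $\int(f(x+au)-f(x))^2\nu(du)>0$ for all $x\in\R$ and $a>0$, then $\|\xi_t(f)\|_2\ge c\ep$ for $t\in[1/2,1]$, where $c$ depends on $f$.
\end{pro}

Replace the first $k$ inputs by independent copies, and let $\hat\mu_t$ be the empirical measure of the resulting $n$-particle system. Then $\hat\mu$ has the law of $\mu^n$ and is independent of the $\sigma$-field $\mathcal I$ of the first $k$ original inputs. Set
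\[
b(t,x)=\langle\mu_t,\eta_0(x,\cdot)\rangle,\quad \sigma(t,x)=\langle\mu_t,\eta_1(x,\cdot)\rangle,\quad \zeta_l(t,x)=\langle\hat\mu_t-\mu_t,\eta_l(x,\cdot)\rangle .
\]
For $\theta\in[0,1]$, let $\bX^\theta=(X^{\theta,i})_{i\le k}$ solve \eqref{sde} with the original inputs and $m=\mu+\theta(\hat\mu-\mu)$. Thus $\bX^0=\bx$. Define $\bV=(V^i)_{i\le k}$ by
\begin{equation}\label{V}
dV^i=r(\alpha^i_{t-})\big\{(\partial_xb\,V^i+\zeta_0)\,dt+(\partial_x\sigma\,V^i_{t-}+\zeta_1)\,dz^i\big\},\qquad V^i_0=0,
\end{equation}
with coefficients evaluated at $(t-,x^i_{t-})$.

\begin{pro}\label{p2}
For $i\le k$ and $l=0,1$ we have $\|V^{i*}\|_p\le C\ep$ and
\begin{gather}
\Big\|\sup_{t,x}\frac{|\zeta_l(t,x)|+|\partial_x\zeta_l(t,x)|}{1+|x-x^i_0|}\Big\|_p\le C\ep,\qquad \sup_{t,x}|\e\zeta_l(t,x)|\le C\ep^2,\label{zeta}\\
\big\|\,|\bx^n-\bX^1|\,\big\|_2+\big\|\,|\bx^n-\bx-\bV|\,\big\|_2+\big\|\,|\e[\bV\mid\mathcal I]|\,\big\|_2\le Cq^2.\label{exp}
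\end{gather}
\end{pro}

Both propositions are proved in Appendix 1.

\section{Upper bound for propagation of chaos}\label{s3}

We now specify the noise.
\begin{description}
\item[(A.3)] $z_t=w(S_t)$, where $w$ is a Brownian motion and $S$ is an independent driftless subordinator. For some $\beta\in(0,2)$, the L\'evy measure $\Pi$ of $S$ satisfies $cy^{-\beta}\le\Pi((y^2,\infty))\le Cy^{-\beta}$ for all small $y>0$.
\end{description}
By (A.2), $\int s^p\Pi(ds)<\infty$ for $p\ge1$, so the upper bound in (A.3) holds for all $y>0$. The basic example is the normal tempered stable process, with $\Pi(ds)=e^{-s}s^{-1-\beta/2}ds$.

\begin{thm}\label{up}
Under (A.1)--(A.3), for all $1\le k\le n$,
\[
D_{k,n}\le C\begin{cases}k/n,&\beta>2/3,\\ (k/n)\log(en/k),&\beta=2/3,\\ (k/n)^{(2+\beta)/(4-2\beta)},&\beta<2/3.\end{cases}
\]
The constant does not depend on the generator of the chain.
\end{thm}

We need two lemmas, whose proofs are in Appendix 1. The first is Peyre's inequality for a general norm.

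\begin{lem}\label{peyre}
Let $m,\bar m$ be probability measures with finite second moments on a finite-dimensional normed space, with dual norm $|\cdot|_*$. Suppose that
\[
|\langle m-\bar m,F\rangle|\le L\langle\bar m,|F'|_*^2\rangle^{1/2}\qquad\text{for all }F\in C_b^\infty .
\]
Then the quadratic Vaserstein distance between $m$ and $\bar m$ is at most $2L$.
\end{lem}

Let $\cE$ be generated by $\hat\mu$ and by the initial states, chains and subordinators of the first $k$ particles. Write $\|\cdot\|_{p,\cE}$ for the conditional $L^p$ norm. For one particle, let $S$ jump by $\rho_a^2$ at the times $t_a$. Then $z$ jumps by $u_a=\rho_ag_a$, where the $g_a$ are independent standard Gaussian variables given $\cE$. Adaptedness in this section refers to the filtration enlarged by $\cE$.

\begin{lem}\label{lin}
Let $J$ be an $\cE$-measurable interval, and let $Y$ solve on $J$
\[
dY=(a_0Y+f_0)\,dt+(a_1Y_-+f_1)\,dz+dK .
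\]
Here $a_l,f_l$ are predictable, $|a_l|\le C$, $K$ is adapted, and $Y,K$ start from zero. An $\cE$-measurable set of jumps may be deleted from $z$. Then, with suprema over $J$,
\[
\|Y^*\|_{p,\cE}\le\Theta\Big\{\Big(|J|+\big(\textstyle\sum_{t_a\in J}\rho_a^2\big)^{1/2}\Big)\|f_0^*+f_1^*\|_{p,\cE}+\|K^*\|_{p,\cE}\Big\},
\]
where $\Theta=C\prod_a(1+C\rho_a^2)$ has finite moments of all orders.
\end{lem}

\noindent{\bf Proof of Theorem~\ref{up}:} We differentiate $\bX^\theta$ in $\theta$ while holding fixed its positions just after certain marked jumps. Comparing two sets of marks will remove the Hessian of a test function. The particle index is omitted in estimates for one particle.

\medskip\noindent\emph{Step 1: marked jumps.} Put $h_j=2^{-j}$ and $\delta_j=h_j^{1/\beta}$, and write $h,\delta$ when $j$ is clear. Let $A_0=\emptyset$. For $j\ge1$, let $A_j$ consist of all jumps with $\rho_a>\delta$, together with the jump of largest $\rho_a$ in each dyadic interval $I$ of length $h$. Ties go to the earliest jump. These sets are finite, increasing and $\cE$-measurable. The times of $A_j$ cut $[0,1]$ into \emph{gaps}, each of which meets at most two intervals $I$.

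For $j\ge1$ and every $\kappa>0$,
\begin{gather}
\|\#A_j\|_p\le \frac Ch,\qquad \Big\|\sum_{a\in A_j}\rho_a^{-2}\Big\|_p\le \frac C{h\delta^2},\label{P1}\\
\Big\|\max_I\#\{a\in A_{j+1}:t_a\in I\}\Big\|_p+\Big\|\max_I\sum_{t_a\in I,\ \rho_a\le\delta}\frac{\rho_a^2+u_a^2}{\delta^2}\Big\|_p\le Ch^{-\kappa},\label{P2}\\
\Big\|\max_I\sum_{t_a\in I,\ \rho_a\le\delta}\frac{|u_a|}\delta\Big\|_p\le Ch^{-\kappa}\qquad\text{if }\beta<1.\label{P3}
\end{gather}
Indeed, $h\Pi((\delta^2,\infty))\le C$, and $h\int_{s\le\delta^2}(\sqrt s/\delta)^l\Pi(ds)\le C$ for each $l>\beta$. So the Poisson counts and sums over a single $I$ have bounded cumulants. A maximum of $1/h$ variables bounded in every $L^p$ has $L^p$ norm $O(h^{-\kappa})$. Finally, $\p(\max_{t_a\in I}\rho_a\le y\delta)\le\exp(-cy^{-\beta})$ for small $y$, which gives the second part of \eqref{P1}.

Fix integers $0\le N<M$ and delete all jumps outside $A_M$. Given $\cE$, the solution $\bX^\theta$ is now a smooth function of $\theta$ and finitely many $u_a$, with derivatives of polynomial growth. All estimates below are uniform in $M$ and $\theta$. By Lemma~\ref{lin}, with the deleted jumps placed in $K$, this solution converges to the original one in $\|\,|\cdot|\,\|_2$ as $M\to\infty$.

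\medskip\noindent\emph{Step 2: integration by parts.} Write the equation of $X=X^{\theta,i}$ as $dX=B\,dt+\Sigma\,dz$, where $B=r(b+\theta\zeta_0)$ and $\Sigma=r(\sigma+\theta\zeta_1)\ge c$. Primes and dots on $B,\Sigma$ denote partial derivatives in $x$ and $\theta$. Let $\Gamma$ be the supremum of $|\dot B|+|\dot B'|+|\dot\Sigma|+|\dot\Sigma'|$ along $X$. Since $\|(X-x_0)^*\|_p\le C$, \eqref{zeta} gives $\|\Gamma\|_p\le C\ep$.

Let $R^j$ vanish at time $0$ and at the times of $A_j$, and solve on each gap
\begin{equation}\label{R}
dR^j=(B'R^j+\dot B)\,dt+(\Sigma'R^j_-+\dot\Sigma)\,dz .
\end{equation}
For $a\in A_j$, with coefficients evaluated just before $t_a$, put
\[
\lambda^j_a=\Sigma^{-1}\big[R^j_{t_a-}+(\Sigma'R^j_{t_a-}+\dot\Sigma)u_a\big],\qquad \cR_j=\partial_\theta-\sum_{a}\lambda_a^j\,\partial_{u_a}.
\]
The sum runs over the marked jumps of all $k$ particles. Applying $\cR_j$ to $X_{t_a}=X_{t_a-}+\Sigma u_a$, we see by induction over the jumps that $\cR_jX=R^j$.

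For smooth $G(\theta,u)$ with derivatives of polynomial growth, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\frac d{d\theta}\e[G\mid\cE]=\e[\cR_jG+H_jG\mid\cE],
\end{equation}
where $H_0=0$ and, summing over the same jumps,
\[
H_j=\sum_a\Sigma^{-1}\Big[R^j_{t_a-}\frac{g_a}{\rho_a}+(\Sigma'R^j_{t_a-}+\dot\Sigma)(g_a^2-1)\Big].
\]

\medskip\noindent\emph{Step 3: estimates.} Let $\gamma=1$ if $\beta<1$. If $\beta\ge1$, fix $\gamma\in(\frac1{2\beta}+\frac14,\frac1\beta)$. In both cases $\gamma>1/2$ and $h^\gamma\ge\delta$. We claim that for $j,j'\ge0$ with $|j-j'|=1$,
\begin{equation}\label{est}
\|R^{j*}\|_p\le C\ep h^\gamma,\qquad \|H_j\|_p\le Cq\,h^{\gamma-1/2-1/\beta},\qquad \|(\cR_{j'}R^j)^*\|_p\le C\ep^2h^{1/2}.
\end{equation}
We give the argument for $j\ge1$. For $j=0$, apply Lemma~\ref{lin} to the same equations on $[0,1]$.

Apply Lemma~\ref{lin} to \eqref{R} on each gap. Taking the maximum over gaps costs a factor $(\#A_j+1)^{1/p}$. Since $p$ may be taken large, \eqref{P1}, \eqref{P2} and H\"older's inequality give
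\[
\|R^{j*}\|_p\le C\ep(h+\delta)h^{-\kappa}\qquad\text{for every }\kappa>0 .
\]
This proves the first claim for $\beta\ge1$. For $\beta<1$, we have pathwise
\[
R^{j*}\le C(R^{j*}+\Gamma)\Big(h+\max_I\sum_{t_a\in I,\ \rho_a\le\delta}|u_a|\Big).
\]
The first factor is $O(\ep)$ in every $L^p$. The second is $O(h)$ by \eqref{P3} with $\kappa=1/\beta-1$. This proves the first claim in all cases.

Given $\cE$, the terms of $H_j$ are martingale differences. The Burkholder and Minkowski inequalities yield
\[
\|H_j\|_{p,\cE}^2\le C\sum_a\big(\rho_a^{-2}\|R^{j*}\|_{p,\cE}^2+\|R^{j*}+\Gamma\|_{p,\cE}^2\big).
\]
By \eqref{P1}, $\|H_j\|_p^2\le Ck\ep^2h^{-1}(h^{2\gamma}\delta^{-2}+1)$, which is the second claim.

The process $P=\cR_{j'}R^j$ vanishes at time $0$ and at the times of $A_j$. On each gap it solves
\begin{align*}
dP={}&\big(B'P+B''R^jR^{j'}+\dot B'(R^j+R^{j'})\big)\,dt\\
&+\big(\Sigma'P+\Sigma''R^jR^{j'}+\dot\Sigma'(R^j+R^{j'})\big)_-\,dz+dK,
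\end{align*}
where $K$ jumps by $-(\Sigma'R^j_{t_a-}+\dot\Sigma)\lambda_a^{j'}$ at each $a\in A_{j'}\setminus A_j$. These jumps have $\rho_a\le\delta$. By \eqref{P2} and the first claim, the largest variation of $K$ over a gap has $L^p$ norm at most $C\ep^2h^{\gamma-\kappa}$. The other source terms have suprema of order $\ep^2$. As for $R^j$, we obtain $\|P^*\|_p\le C\ep^2h^{\gamma-\kappa}$ for every $\kappa>0$. This proves \eqref{est}.

\medskip\noindent\emph{Step 4: cancellation of the Hessian.} Fix a finite set of times, and restrict paths and the norm $|\cdot|$ to it. Let $F\in C_b^\infty$ on this finite-dimensional space. Regard $R^j$ as a $k$-tuple and put $e_j(\theta)=\e[F'(\bX^\theta)R^j]$. Then $e_0$ is the derivative of $\e F(\bX^\theta)$.

Differentiate $e_j$ using \eqref{ibp} at level $j+1$, and differentiate $e_{j+1}$ using \eqref{ibp} at level $j$. Both derivatives contain the same term $\e[F''(\bX^\theta)(R^j,R^{j+1})]$. Hence
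\[
(e_j-e_{j+1})'=\e\Big[F'(\bX^\theta)\big(H_{j+1}R^j-H_jR^{j+1}+\cR_{j+1}R^j-\cR_jR^{j+1}\big)\Big].
\]
At $\theta=0$ we may replace $R^0$ in $e_0$ by $\e[R^0\mid\mathcal I]$. This process solves \eqref{R} with $\e\zeta_l$ in place of $\zeta_l$. By \eqref{zeta} and Lemma~\ref{lin}, its norm $\|\,|\cdot|\,\|_2$ is at most $Cq^2$.

Now use
\[
e_0(\theta)=e_0(0)+e_N(\theta)-e_N(0)+\sum_{j<N}\int_0^\theta(e_j-e_{j+1})'(s)\,ds .
\]
With $a(\theta)=\|\,|F'(\bX^\theta)|_*\|_2$, the estimates \eqref{est} give
\[
|e_0(\theta)|\le L\Big(a(0)+a(\theta)+\int_0^1a(s)\,ds\Big),\qquad L=Cq\,h_N^\gamma+Cq^2\sum_{j=0}^Nh_j^{2\gamma-1/2-1/\beta}.
\]
Let $m_\theta$ be the law of $\bX^\theta$ and $\bar m=\frac12(m_0+\int_0^1m_\theta\,d\theta)$. Integrating in $\theta$, we get
\[
|\langle m_\theta-\bar m,F\rangle|\le4L\langle\bar m,|F'|_*^2\rangle^{1/2}\qquad\text{for every }\theta .
\]
By Lemma~\ref{peyre}, the distance between $m_0$ and $m_1$ is at most $16L$.

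Let $M\to\infty$, and then let the set of times increase to $\mathbb Q\cap[0,1]$. The couplings of two laws on a countable product of lines form a weakly compact set, and our cost is an increasing limit of continuous costs. So the bound passes to whole paths, and \eqref{exp} gives $D_{k,n}\le CL$.

If $\beta>2/3$, then $2\gamma-1/2-1/\beta>0$, and we let $N\to\infty$. If $\beta\le2/3$, this exponent equals $3/2-1/\beta$, and we choose $h_N$ within a factor two of $q^{2\beta/(2-\beta)}$. Then $L\le Cq^2\log(e/q)$ for $\beta=2/3$, and $L\le Cq^{(2+\beta)/(2-\beta)}$ for $\beta<2/3$. No estimate used here involves the generator of the chain.\qed

\section{Lower bounds for propagation of chaos}\label{s4}

We add the assumption that the drift depends on the population.
\begin{description}
\item[(A.4)] $\eta_0(x,\cdot)$ is nonconstant for some $x$.
\end{description}

\begin{thm}\label{low}
Assume (A.1)--(A.4) and $\beta\le2/3$. For all sufficiently large $n$ and all $1\le k\le n$,
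\[
D_{k,n}\ge c\begin{cases}(k/n)\sqrt{\log(en/k)},&\beta=2/3,\\ (k/n)^{(2+\beta)/(4-2\beta)},&\beta<2/3.\end{cases}
\]
\end{thm}

The theorem includes additive noise, $\eta_1\equiv1$. The couplings may anticipate, and they need not preserve the chains.

The exponent can be read as follows. Over a window of length $h$ the noise is typically of size $h^{1/\beta}$, while the fluctuation of the drift contributes $\ep h$. Together, the $k/h$ windows reveal this fluctuation once $qh^{1/2-1/\beta}$ is of order one. Hiding it inside each window moves each path by $\ep h$, at a total cost $qh=q^{(2+\beta)/(2-\beta)}$. This is of larger order than $q^2$ exactly when $\beta<2/3$.

The next result shows that the index of the small jumps does not by itself determine the rate.

\begin{pro}\label{ex}
Let $\beta\in(0,2)$, $r\equiv1$, $x^i_0=0$ and $f=2+\tanh$. The following hold for large $n$.
\begin{enumerate}
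\item[(i)] Let $\eta_0=0$ and $\eta_1(x,y)=f(y)$. Take a L\'evy measure satisfying (A.2) and (A.3), and add unit masses at $\pm1$. Then $D_{1,n}\ge cn^{-1/2}$.
\item[(ii)] Let $\eta_0(x,y)=f(y)$ and $\eta_1=1$. Let $\nu$ consist of masses $2^{\beta l}$ at $\pm2^{-l}$, $l\ge0$. Then $D_{1,n}\ge cn^{-(2+\beta)/4}$.
\end{enumerate}
\end{pro}

Example (i) satisfies the hypotheses of Tai (2014, Proposition 2.2), so no change of coupling can improve the bound $C/n$ there in general. Both results are proved in Appendix 2.

\section{Concluding remark}\label{s5}

Under (A.1)--(A.4), the rate $k/n$ holds exactly when $\beta>2/3$, and the order of $D_{k,n}$ is determined for $\beta<2/3$. At $\beta=2/3$ our two bounds differ by a factor $\sqrt{\log(en/k)}$, and we have not closed this gap. We have also not proved an upper bound matching Proposition~\ref{ex}(ii), or treated kernels that are only Lipschitz.

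\section*{Appendix 1: proofs for the auxiliary results}

We use Kunita's inequality (Applebaum 2009, Theorem 4.4.23). If $M$ is the integral of a predictable $H$ against a compensated Poisson measure of intensity $\nu(du)dt$, then
\[
\e (M^{*})^p\le C\,\e\Big(\iint H^2\,d\nu\,dt\Big)^{p/2}+C\,\e\iint|H|^p\,d\nu\,dt .
\]
In particular, $\|(\int H\,dz)^*\|_p^p\le C\int\|H_t\|_p^p\,dt$.

\medskip\noindent{\bf Proof of Proposition~\ref{p1}:} Given $x^i$, the variables $\eta_l(x^i_t,x^j_t)-\langle\mu_t,\eta_l(x_t^i,\cdot)\rangle$, $j\ne i$, are independent, centered and bounded. Their average is therefore $O(\ep)$ in $L^p$. Kunita's inequality and Gronwall's lemma give $\|(x^{i,n}-x^i)^*\|_p\le C\ep$.

By It\^o's formula, $\xi_t(f)=\xi_0(f)+\int_0^ta_s\,ds+M_t$, where $M$ is the average of the compensated jumps of the processes $f(x^{i,n})$. The generator of \eqref{sde} applied to $f$ is bounded, and Lipschitz in the state and in the two coefficients. Replacing the particles by the independent $x^i$ therefore gives $\|\xi_0(f)\|_p+\|a_s\|_p\le C\ep$. Kunita's inequality gives $\e(M^*)^p\le C(n^{-p/2}+n^{1-p})$. This proves the bound on $\xi(f)^*$.

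Let $\Sigma_t\in[c,C]$ be the noise coefficient of the first particle. Then
\[
\e(M_t-M_s)^2=\frac1n\int_s^t\e\int\big(f(x^{1,n}_v+\Sigma_vu)-f(x^{1,n}_v)\big)^2\nu(du)\,dv .
\]
This is at most $C\ep^2(t-s)$, which gives the increment bound. Under the last hypothesis it is at least $c\ep^2(t-s)$, because the inner integral is positive and continuous and the variables $x_v^{1,n}$ are tight. By orthogonality of $\xi_s(f)$ and $M_t-M_s$,
\[
\|\xi_t(f)\|_2\ge\ep\big(c\sqrt{t-s}-C(t-s)\big).
\]
Take $t-s$ small and fixed.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{p2}:} On a unit interval, the supremum of a function is at most its absolute value at an endpoint plus the integral of its absolute derivative. By Proposition~\ref{p1}, the supremum of $|\zeta_l|+|\partial_x\zeta_l|$ over $t\le1$ and $x-x^i_0\in[m,m+1]$ thus has $L^p$ norm at most $C\ep$. Summing $p$th powers over $m\in\mathbb Z$ with weights $(1+|m|)^{-p}$ gives the first part of \eqref{zeta}.

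Gronwall's lemma now gives $\|V^{i*}\|_p+\|(X^{1,i}-x^i)^*\|_p\le C\ep$. A Taylor expansion of the coefficients at $x^i$, followed by Gronwall's lemma, gives
\begin{equation}\label{tay}
\|(X^{1,i}-x^i-V^i)^*\|_p\le C\ep^2 .
\end{equation}

Let $\hat x^j$ be the particles forming $\hat\mu$. Put $y^i=X^{1,i}$ for $i\le k$ and $y^i=\hat x^i$ for $i>k$. Each $y^i$ solves \eqref{sde} with the original $i$th input and $m=\hat\mu$. The coefficients of $x^{i,n}$ and $y^i$ differ by at most a constant times
\[
|x^{i,n}-y^i|+\frac1n\sum_{j>k}|x^{j,n}-y^j|+\frac1n\sum_{l=0,1}\Big|\sum_{j\le k}\big(\eta_l(x^{i,n},x^{j,n})-\eta_l(x^{i,n},\hat x^j)\big)\Big| .
\]
In the last term, replace each particle by the limit process with the same input. This costs $Ck\ep/n\le C\sqrt k/n$ in $L^p$. The summands with $j\ne i$ are then independent, centered and bounded given $x^i$, so the term is $O(\sqrt k/n)$. Gronwall's lemma gives $\|(x^{i,n}-y^i)^*\|_p\le C\sqrt k/n$. With \eqref{tay}, this bounds the first two terms in \eqref{exp}.

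Let $d(t)=\sup_{l,x}|\e\zeta_l(t,x)|$, which does not depend on $k$. By independence, $\bar V^i=\e[V^i\mid\mathcal I]$ solves \eqref{V} with $\e\zeta_l$ in place of $\zeta_l$. Hence $\e\sup_{s\le t}|\bar V^i_s|^2\le C\int_0^td(s)^2ds$. Take $k=1$ and $f=\eta_l(x,\cdot)$. Exchangeability and the expansion just proved give
\[
\e\zeta_l(t,x)=\e[f(x^{1,n}_t)-f(x^1_t)]=\e[f'(x^1_t)\bar V^1_t]+O(\ep^2).
\]
So $d(t)^2\le C\ep^4+C\int_0^td(s)^2ds$, and $d\le C\ep^2$. The remaining assertions follow.\qed

\medskip\noindent{\bf Proof of Lemma~\ref{peyre}:} For bounded Lipschitz $F_0$, let $F_s(x)=\inf_y\{F_0(y)+|x-y|^2/(2s)\}$. This function is bounded, jointly Lipschitz, and satisfies $\partial_sF_s+\frac12|F_s'|_*^2\le0$ almost everywhere. By convexity, mollification preserves the inequality, so we may suppose that $F$ is smooth with bounded derivatives. With $a_s=\langle\bar m,|F_s'|_*^2\rangle^{1/2}$,
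\[
\frac d{ds}\langle(1-s^2)m+s^2\bar m,F_s\rangle\le2sLa_s-\tfrac12s^2a_s^2\le2L^2 .
\]
Thus $\langle\bar m,F_1\rangle-\langle m,F_0\rangle\le2L^2$. By Kantorovich duality, the supremum of the left side over $F_0$ is half the squared distance.\qed

\medskip\noindent{\bf Proof of Lemma~\ref{lin}:} For predictable $H$, the Burkholder and Minkowski inequalities give
\[
\Big\|\Big(\int H\,dz\Big)^*\Big\|_{p,\cE}^2\le C\sum_a\rho_a^2\|H_{t_a}\|_{p,\cE}^2 .
\]
Let $y(t)=\|\sup_{s\le t}|Y_s|\|_{p,\cE}^2$, and let $A$ be the expression in braces in the lemma. After localization, $y(t)\le CA^2+C\int^ty(s-)\,d(s+S_s)$. Gronwall's lemma for Stieltjes integrals gives $y\le CA^2\prod_a(1+C\rho_a^2)$. Finally,
\[
\e\prod_a(1+C\rho_a^2)^p=\exp\int\big((1+Cs)^p-1\big)\Pi(ds)<\infty .
\]
This proves the lemma.\qed

\section*{Appendix 2: proofs for the lower bounds}

\noindent{\bf Proof of Theorem~\ref{low}:} We construct a Lipschitz functional that separates the two laws. As before, $h=h_j=2^{-j}$ and $\delta=h^{1/\beta}$, so now $\delta\le h^{3/2}$. Throughout, $j\ge j_0$ for a large constant $j_0$. The symbol $o(1)$ refers to $j\to\infty$, uniformly in $n$ and $k$. We write $x,V,\alpha,z$ for the processes of one particle, and $\mathcal F_t$ for the filtration of its input.

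Since $\beta<1$, the process $z$ is the sum of its jumps, and $\nu(|u|>y)\le Cy^{-\beta}$. For an interval $I$ of length $h$, let $U_I=\sum_{t_a\in I}|u_a|$, and let $U_I^-$ be this sum without its largest term. Then
\begin{equation}\label{U}
\e\min(1,U_I/y)\le Chy^{-\beta},\qquad \e(U_I^-)^2\le\e\sum_{a\ne a'}|u_a||u_{a'}|\le Ch^2,
\end{equation}
where the last sum is over jumps in $I$.

\medskip\noindent\emph{Step 1: the statistics.} By (A.4) and continuity, there is a point $(t_*,x_*)$ with $t_*\in(1/2,1)$ and $\eta_0(x_*,\cdot)$ nonconstant, near which either $b\equiv0$ or $|b|\ge c$. Put $G=\zeta_0(t_*,x_*)/\ep$. Since $\nu$ has a positive density, Proposition~\ref{p1} gives $\e G^2\ge c$. It also shows that $\zeta_0/\ep$ is continuous in $L^2$, uniformly in $n$. So there is an open rectangle on which the alternative for $b$ holds and
\begin{equation}\label{cov}
\e[G\zeta_0(t,x)]\ge c\ep .
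\end{equation}
Choose a dyadic interval $J$ and a nonzero smooth $\phi\ge0$ such that $\bar J\times\operatorname{supp}\phi$ is a compact subset of this rectangle. Choose a nonzero smooth $\vartheta\ge0$ supported in $[1,2]$, and define the Schwartz function $\psi(y)=\int\sin(\omega y)\vartheta(\omega)\,d\omega$. Let $r_0=r(i_0)$.

For a dyadic $I=(t,t+h]\subset J$, let $\Lambda_I$ be the tent function of height one on $I$. For c\`adl\`ag paths, set
\begin{gather*}
Y_I(y)=\frac1\delta\int_I\Lambda_I(s)\big(dy_s-r_0b(s,y_s)\,ds\big),\qquad Q_j(y)=\sqrt h\sum_{I\subset J}\phi(y_t)\psi(Y_I(y)),\\
Z_j(\mathbf y)=k^{-1/2}\sum_{i\le k}\big(Q_j(y^i)-\e Q_j(x)\big).
\end{gather*}
Here $\int\Lambda_I\,dy$ means $-\int\Lambda_I'y\,ds$, and $t$ always denotes the left end of $I$.

\medskip\noindent\emph{Step 2: one window.} Let $E_t$ be the whole sample space if $b\equiv0$ on the rectangle, and $E_t=\{r(\alpha_t)=r_0\}$ otherwise. Put $\pi_I=\e[\psi'(Y_I(x))\mid\mathcal F_t]$. We claim that on $\{\phi(x_t)>0\}$,
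\begin{equation}\label{win}
\big|\e[\psi(Y_I(x))\mid\mathcal F_t]\big|\le C\sqrt h,\qquad \pi_I\ge c\ \text{ on }E_t,\qquad |\pi_I|\le C\sqrt h\ \text{ off }E_t .
\end{equation}

Condition on $\mathcal F_t$. Except with probability $O(h)$, the chain does not jump in $I$. Let $\bar y$ solve $\dot{\bar y}_s=r(\alpha_t)b(s,\bar y_s)$ with $\bar y_t=x_t$. Without a jump of the chain, $|x_s-\bar y_s|\le CU_I$ on $I$. Linearizing the equation along $\bar y$ then shows that $x_s-\bar y_s$ is the integral of a bounded $\mathcal F_t$-measurable kernel against $dz$, up to an error $O(U_I^2)$. Therefore
\[
Y_I(x)=d_I+\frac1\delta\int_I\ell_s\,dz_s+O(U_I^2/\delta),\qquad d_I=\frac{r(\alpha_t)-r_0}\delta\int_I\Lambda_I(s)\,b(s,\bar y_s)\,ds,
\]
with $\ell$ bounded and $\mathcal F_t$-measurable. By \eqref{U} with $y=\sqrt\delta$, dropping the error changes the expectations of $\psi$ and $\psi'$ by $O(\sqrt h)$.

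Let $\Phi$ be the Laplace exponent of $S$. The middle term above has characteristic function
\[
\varphi(\omega)=\exp\Big(-\int_I\Phi\big(\omega^2\ell_s^2/(2\delta^2)\big)\,ds\Big).
\]
Since $0\le\lambda\Phi'(\lambda)\le\Phi(\lambda)\le C\lambda^{\beta/2}$, we have $c\le\varphi\le1$ and $|\varphi'|\le C$ on $[1,2]$. Up to $O(\sqrt h)$, the two conditional expectations are
\[
\int\sin(\omega d_I)\varphi(\omega)\vartheta(\omega)\,d\omega\qquad\text{and}\qquad\int\omega\cos(\omega d_I)\varphi(\omega)\vartheta(\omega)\,d\omega .
\]
On $E_t$ we have $d_I=0$. Off $E_t$ we have $|d_I|\ge ch/\delta\ge ch^{-1/2}$, and integration by parts makes both integrals $O(\sqrt h)$. This proves \eqref{win}.

In particular, $Q_j(x)$ is a sum of at most $1/h$ martingale differences of size $O(\sqrt h)$, plus a bounded term. Hence
\begin{equation}\label{tight}
\e Z_j(\bx)^2\le C .
\end{equation}

\medskip\noindent\emph{Step 3: the first variation.} Let $\Gamma=V^*+\sum_l\sup_s|\zeta_l(s,x_s)|$, so that $\|\Gamma\|_p\le C\ep$. Let $U_I^\Lambda=\sum_{t_a\in I}\Lambda_I(t_a)|u_a|$.

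Suppose that $\theta\in[0,1]$ and $\theta\Gamma\le c_0$, for a small constant $c_0$. Then $y=x+\theta V$ has bounded drift, and each of its jumps is the jump of $z$ times a factor in $[c,C]$. Isolating the largest jump in $Y_I(y)$ gives $U_I^\Lambda\le C(\delta|Y_I(y)|+h+U_I^-)$. Thus
\begin{equation}\label{trim}
\frac{U_I^\Lambda}{1+|Y_I(y)|}\le C\min(U_I,\,h+U_I^-).
\end{equation}

Put $\iota_j=q\sqrt h/\delta$ and $\Delta_j=Z_j'(\bx)\bV$. Then $\Delta_j/\iota_j$ is the average over the $k$ particles of
\[
\Xi=\frac1\ep\sum_I\Big[\delta\phi'(x_t)V_t\psi(Y_I)+\phi(x_t)\psi'(Y_I)\Big(\int_I\Lambda_If_s\,ds+\int_I\Lambda_I\tilde f_s\,dz_s\Big)\Big].
\]
Here $Y_I=Y_I(x)$, and by \eqref{V},
\[
f_s=r(\alpha_s)\zeta_0(s,x_s)+(r(\alpha_s)-r_0)\partial_xb(s,x_s)V_s,\qquad |f|+|\tilde f|\le C\Gamma .
\]

The terms containing $\phi'$ contribute at most $C\Gamma\delta/(\ep h)$. By \eqref{U}, the variable $h^{-1}\min(U_I,h+U_I^-)$ is bounded in $L^2$ and tends to zero in probability, hence in $L^{3/2}$. By \eqref{trim} with $\theta=0$, the $dz$ terms therefore contribute $o(1)$ in $L^{4/3}$. The $ds$ terms contribute at most $C\Gamma/\ep$. So $\|\Xi\|_{4/3}\le C$.

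Next, $\sup_{s\in I}\|f_s-f_t\|_2=\ep\,o(1)$. This follows from Proposition~\ref{p1}, the independence of $x$ and $\hat\mu$, the bound $\|V_s-V_t\|_2\le C\ep\sqrt h$, and continuity in probability of $x$ and $\alpha$. Conditioning on $\mathcal F_t$ and $\hat\mu$, we obtain
\[
\e[G\Xi]=\frac h{2\ep}\sum_I\e\big[G\phi(x_t)\pi_If_t\big]+o(1).
\]
By \eqref{win}, the contribution from outside $E_t$ is $o(1)$. On $E_t\cap\{\phi(x_t)>0\}$ we have $f_t=r(\alpha_t)\zeta_0(t,x_t)$. Integrating first over $\hat\mu$ and using \eqref{cov} and \eqref{win},
\[
\e[G\Xi]\ge c\int_J\e\big[\phi(x_t)\mathbf 1_{\{\alpha_t=i_0\}}\big]\,dt-o(1).
\]
The integral is positive. Indeed, $\nu$ has a positive density, so with positive probability the chain stays at $i_0$ and $x$ jumps into $\{\phi>0\}$ during $J$. By right continuity it remains there for a positive time.

Thus $\e[G\Delta_j/\iota_j]\ge c$, while $\|G\|_8\le C$ and $\|\Delta_j/\iota_j\|_{4/3}\le C$. H\"older's inequality gives a constant $c_1>0$ with
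\begin{equation}\label{signal}
\p(|\Delta_j|\ge c_1\iota_j)\ge c_1 .
\end{equation}

\medskip\noindent\emph{Step 4: the remainder.} Assume $\iota_j\le1$, which implies $\ep\le h$. Along $y=x+\theta V$,
\[
\big|\partial_\theta^2[\phi(y_t)\psi(Y_I(y))]\big|\le C\,\frac{\Gamma^2(h+U_I^\Lambda)^2}{\delta^2(1+|Y_I(y)|)^2}.
\]
On $\{\Gamma\le\ep h^{-1/8}\}$, inequality \eqref{trim} applies, and by \eqref{U} the right side has expectation at most $C\ep^2h^{7/4}\delta^{-2}$. The complementary event has probability smaller than any power of $h$. By H\"older's inequality, its contribution obeys the same bound. Summing over windows and particles,
\begin{equation}\label{rem}
\e\big|Z_j(\bx+\bV)-Z_j(\bx)-\Delta_j\big|\le C\sqrt k\,\ep^2h^{5/4}\delta^{-2}\le C\iota_j^2h^{1/4}.
\end{equation}

Let $\chi(y)=\sqrt{1+y^2}$, which is convex and $1$-Lipschitz. The quantity $\chi(y+d)-\chi(y)-\chi'(y)d$ is nonnegative. It is at least $c\iota_j^2$ when $y$ lies in a fixed bounded set and $|d|\ge c_1\iota_j$. By \eqref{tight}, \eqref{signal} and \eqref{rem}, after increasing $j_0$,
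\begin{equation}\label{gain}
\e\big[\chi(Z_j(\bx+\bV))-\chi(Z_j(\bx))-\chi'(Z_j(\bx))\Delta_j\big]\ge c\iota_j^2 .
\end{equation}

\medskip\noindent\emph{Step 5: summing the scales.} Let $q$ be small, and let $N$ be the largest $j$ with $\iota_j\le1$. Then $h_N$ is of order $q^{2\beta/(2-\beta)}$. For weights $w_j\ge0$ with $\sum w_j^2=1$, put
\[
F=\sum_{j=j_0}^Nw_j\,\delta_j\sqrt{h_j}\,\chi(Z_j).
\]
The function $h\Lambda_I'$ is the Haar function of $I$ with values $\pm2$. For any paths $y,v$ it follows that
\[
\delta\sqrt h\,Q_j'(y)v=\int_0^1\mathfrak h_j(s)v_s\,ds+O(hv^*),
\]
where $\mathfrak h_j$ is a combination of Haar functions of level $j$ with $|\mathfrak h_j|\le C$. Different levels are orthogonal in $L^2(0,1)$. Hence
\[
|F'(\mathbf y)\mathbf v|\le Ck^{-1/2}\sum_{i\le k}v^{i*}\le C|\mathbf v|,
\]
so $F$ is $C$-Lipschitz.

By \eqref{exp}, both $\e F(\bx^n)-\e F(\bx+\bV)$ and $\e[F'(\bx)\bV]$ are $O(q^2)$. Using \eqref{gain} and choosing the best weights, we obtain
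\[
CD_{k,n}\ge\e F(\bx^n)-\e F(\bx)\ge cq^2\Big(\sum_{j=j_0}^Nh_j^{3-2/\beta}\Big)^{1/2}-Cq^2 .
\]
For $q\le q_0$, with $q_0$ small, the right side is at least $cq^2\sqrt{\log(e/q)}$ if $\beta=2/3$, and at least $cq^{(2+\beta)/(2-\beta)}$ if $\beta<2/3$. For $q>q_0$ and large $n$, use $D_{k,n}\ge D_{\lfloor q_0^2n\rfloor,n}\ge c$.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{ex}:} Propositions~\ref{p1} and~\ref{p2} apply in both cases, including the lower bound on $\xi_t(f)$, because $f$ is strictly increasing. Put $\bar f_t=\langle\mu_t,f\rangle$.

(i) By the Paley--Zygmund inequality, $\p(|\xi_t(f)|>c_1\ep)\ge c_1$ for some $c_1>0$ and all $t\ge1/2$. Let $N(y)$ count the jumps of $y$ in $[1/2,1]$ with $\Delta y_t=\bar f_t$. Let $N'(y)$ count those with $|\Delta y_t-\bar f_t|\le c_1\ep$. Then $N(x^1)$ is Poisson with mean $1/2$. The density of the continuous part of $\nu$ is bounded outside any neighborhood of zero, so the compensation formula gives
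\[
\e N'(x^{1,n})\le(1-c_1)/2+C\ep .
\]
Let $(y,y')$ be any coupling of $(x^{1,n},x^1)$. Outside the event $E=\{(y-y')^*>c_1\ep/2\}$ we have $N'(y)\ge N(y')$. Hence $\e[N(y')\mathbf 1_E]\ge c_1/2-C\ep$. The Cauchy--Schwarz inequality gives $\p(E)\ge c$, and so $D_{1,n}\ge c\ep$.

(ii) Take $k=1$. Here $\zeta_0$ does not depend on $x$. By Proposition~\ref{p1}, there is a fixed short interval $J$ such that $A=\int_J\zeta_0\,dt$ satisfies $c\ep\le\|A\|_2\le\|A\|_4\le C\ep$. Let $\delta\in[\ep,2\ep)$ be a power of two. Let $T(y)$ be the increment of $y$ over $J$, minus $\int_J\bar f_t\,dt$, minus its jumps in $J$ of absolute size at least $\delta$.

The variable $T(x^1)$ is symmetric and independent of $A$, and its variance $v$ is of order $\ep^{2-\beta}$. By \eqref{exp}, $T(x^{1,n})=T(x^1)+A+O(\ep^2)$ in $L^2$. Since $\e\cos(T(x^1)/\sqrt v)\ge1/2$,
\[
\e\cos\frac{T(x^1)}{\sqrt v}-\e\cos\frac{T(x^{1,n})}{\sqrt v}\ge\frac12\,\e\Big(1-\cos\frac A{\sqrt v}\Big)-\frac{C\ep^2}{\sqrt v}\ge c\ep^\beta .
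\]
Under both laws, all jumps belong to $\{\pm2^{-l}\}$. Two such paths at uniform distance less than $\delta/4$ have the same jumps of absolute size at least $\delta$. By Chebyshev's inequality, the left side is therefore at most $2D_{1,n}/\sqrt v+32D_{1,n}^2/\delta^2$. This gives $D_{1,n}\ge c\ep^{1+\beta/2}$.\qed

\section*{References}
\begin{description}\small
\item Alfonsi, A., Jourdain, B. and Kohatsu-Higa, A. (2014), `Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme', \emph{Ann. Appl. Probab.} 24.
\item Applebaum, D. (2009), \emph{L\'evy Processes and Stochastic Calculus}, 2nd edn, Cambridge University Press.
\item Arnese, M. and Lacker, D. (2026), `Sharp propagation of chaos for mean field Langevin dynamics, control, and games', arXiv:2603.10988.
\item Bismut, J.-M. (1983), `Calcul des variations stochastique et processus de sauts', \emph{Z. Wahrsch. Verw. Gebiete} 63.
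\item Cavallazzi, T. (2022), `Quantitative weak propagation of chaos for stable-driven McKean--Vlasov SDEs', arXiv preprint.
\item Cavallazzi, T. (2023), `Well-posedness and propagation of chaos for L\'evy-driven McKean--Vlasov SDEs under Lipschitz assumptions', arXiv preprint.
\item Cl\'ement, E. and Gloter, A. (2015), `Local asymptotic mixed normality property for discretely observed stochastic differential equations driven by stable L\'evy processes', \emph{Stochastic Process. Appl.} 125.
\item El Jeddaoui, H. (2026), `McKean--Vlasov flights without moments: well-posedness, propagation of chaos and a critical threshold for law-dependent jumps', arXiv:2611.02859.
\item Grass, J., Guillin, A. and Poquet, C. (2024), `Sharp propagation of chaos for McKean--Vlasov equation with non constant diffusion coefficient', arXiv:2410.20874.
\item Hairer, M. and Mattingly, J. C. (2006), `Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing', \emph{Ann. of Math.} 164.
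\item Jourdain, B., M\'el\'eard, S. and Woyczynski, W. A. (2008), `Nonlinear SDEs driven by L\'evy processes and related PDEs', \emph{ALEA} 4.
\item Lacker, D. (2023), `Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions', \emph{Probab. Math. Phys.} 4.
\item Peyre, R. (2018), `Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance', \emph{ESAIM Control Optim. Calc. Var.} 24.
\item Sznitman, A.-S. (1991), `Topics in propagation of chaos', \emph{Lecture Notes in Math.} 1464, Springer.
\item Tai, Y. (2014), `A maximum principle for Markov-modulated SDEs of mean-field type and mean-field game', arXiv preprint.
\item Zhang, X. (2013), `Derivative formulas and gradient estimates for SDEs driven by $\alpha$-stable processes', \emph{Stochastic Process. Appl.} 123.
\end{description}

\end{document}
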